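# On Closures of Exponential Families and Other Statistical Models: The Definable Case

Claude

*Autonomous unpublished manuscript*

***Abstract*— Let a $d$-parameter family of probability measures be given, up to normalization and a mapping of the sample space, by functions definable in the structure $\mathbb R_{\mathrm{an,exp}}$, for instance by formulas built from arithmetic operations, exp and ln. Then its weak closure arises by adding a family of the same kind with $d-1$ parameters. If no mapping is involved, this also holds for the variation closure and both information closures, and $d$ iterations of an information closure produce a closed set. For the reverse information closure, $d$ iterations can be necessary. The results cover exponential families with a definable base measure in every dimension.**

***Index Terms*— Exponential family, information closure, o-minimality, weak closure.**

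## I. Introduction

Limits of a family $\mathcal S$ of probability measures (PMs) are needed whenever a likelihood or a divergence is optimized over $\mathcal S$ and the optimum is not attained. The weak closure $cl_w(\mathcal S)$ and the variation closure $cl_v(\mathcal S)$ collect the limits in the weak sense and in total variation. The *rI*-closure $cl_{rI}(\mathcal S)$ collects the PMs $P$ with $\inf_{Q\in\mathcal S}D(P\|Q)=0$, where $D$ is the information divergence. The *I*-closure $cl_I(\mathcal S)$ is defined likewise with $D(Q\|P)$. Both information closures lie in $cl_v(\mathcal S)$, by Pinsker's inequality.

Closures of exponential families with finite or countable support were treated in [2], [3]. Csiszár and Matúš [8], building on [6], determined the variation and information closures without regularity conditions. Their work exposes two difficulties. First, the *rI*-closure need not be *rI*-closed [7], even for a family written down with nothing but $t^3$, $\ln t$ and $t^{-2}$. Second, weak limits can be singular to the whole family. It is proved in [8, Theorem 1] that new weak limits live on proper exposed faces of the convex support, but their description is left open.

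This paper resolves both difficulties for *definable* families, a class that includes the example of [7]. No exponential structure, identifiability, moment condition or compactness is assumed. Section II shows that the weak closure of a definable model with $d$ parameters adds only a definable model with $d-1$ parameters. Section III proves the same for the other three closures of models with definable unnormalized densities, and shows that iterated information closures stabilize after $d$ steps. Section IV derives covering and estimation bounds, and shows that the weak closure theorem fails once the sine function on the whole line is admitted. Weak closures of nondefinable families are not determined here.

The obstacle is that integration destroys definability; $\int_0^x e^{t^2}dt$ is not definable [13]. The integration theories of [5] and [4] treat subanalytic functions and their logarithms, and do not cover the exponentials needed here. Kaiser [15] proved definability of the set of parameters for which a one-dimensional integral converges. The main new tool, Proposition 1, shows that multiple integrals of nonnegative definable functions are definable *up to a bounded factor*, uniformly in the parameters. Its proof adapts Rosenlicht's asymptotic integration in Hardy fields of finite rank [18] to families, and then uses a triangular transformation as in [17]. This makes the theorem on Hausdorff limits of definable sets [11], [16] applicable to measures.

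## II. The weak closure

*Definable* means definable with real parameters in $\mathbb R_{\mathrm{an,exp}}$ [12]. The definable sets form the smallest class that is closed under Boolean operations, products and coordinate projections, and contains the semialgebraic sets and the graphs of exp and of the restricted analytic functions. The latter agree on $[-1,1]^n$ with a function analytic near that cube, and vanish elsewhere. Omitting exp gives the structure $\mathbb R_{\mathrm{an}}$. A function, possibly taking the value $+\infty$, is definable if its graph is. A family of sets or functions is definable if it is so jointly in the index. Quantifiers over the reals, hence also infima and limits, preserve definability.

The following consequences of o-minimality [10], [12] are used freely. The members of a definable family of subsets of $\mathbb R$ consist of boundedly many points and intervals. Definable functions of one variable are piecewise $C^1$ and monotone. From a definable family of nonempty sets, points can be chosen definably. A definable set has a dimension, and is Lebesgue null if and only if its interior is empty.

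A *definable model with $d$ parameters* is a family $\mathcal S=\{Q_\theta\colon\theta\in\Theta\}$ of PMs on $\mathbb R^k$ of the form

$$Q_\theta(A)=\frac{\int_{\{x\colon f(\theta,x)\in A\}}g(\theta,x)\,dx}{\int_{\mathbb R^n}g(\theta,x)\,dx}. \tag{1}$$

Here $\Theta$ is a definable set of dimension at most $d$, the functions $f$ and $g\geqslant0$ are definable, and the denominator is positive and finite. The denominator need not be definable. A model with $-1$ parameters is empty. The model is *explicit* if $k=n$ and $f(\theta,x)=x$.

Examples are the Gaussian, gamma, Dirichlet, Wishart, Student and Fisher–Bingham families, their mixtures with a fixed number of components, and the densities $e^{\text{polynomial}}$ of bounded degree. Families with infinitely many atoms, such as the Poisson family, are excluded.

*Theorem 1:* Let $\mathcal S$ be a definable model on $\mathbb R^k$ with $d$ parameters.

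(i) There is a definable model $\mathcal S'$ with $d-1$ parameters such that $cl_w(\mathcal S)=\mathcal S\cup\mathcal S'$.

(ii) Each PM in $cl_w(\mathcal S)$ is the weak limit of $Q_{\theta(t)}$, $t\to+\infty$, along a definable curve in $\Theta$. Along every such curve, $Q_{\theta(t)}$ converges weakly on $[-\infty,+\infty]^k$.

Three published results are needed. To state them, fix an elementary extension $M$ of $\mathbb R_{\mathrm{an,exp}}$. This is an ordered field to which definable sets and functions extend with all their first-order properties. Take it so saturated that definable sets with the finite intersection property have a common point over $M$. For nonzero $s,t\in M$, write $s\asymp t$ if $|s/t|$ lies between two positive reals.

(A) *Terms* [12, Section 4]. For each definable function there are finitely many terms such that at every point the function equals one of them. Terms are composed of variables, real constants, addition, multiplication, exp, ln (set to $0$ on nonpositive arguments) and restricted analytic functions.

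(B) *Valuation inequality* [9, Section 5], [12, Section 3]. Let $K\subseteq M$ be closed under the functions definable in $\mathbb R_{\mathrm{an}}$, and let $F$ be generated from $K$ and $r$ further elements by these functions. For any nonzero $h_0,\dots,h_r\in F$ there are integers $m_j$, not all zero, and $c\in K$ with $c\prod_j h_j^{m_j}\asymp1$.

(C) *Hausdorff limits* [11], [16]. Consider a definable family of nonempty compact subsets of a cube, with an index set of dimension at most $d$. Those Hausdorff limits of its members that are not themselves members form a definable family, with an index set of dimension at most $d-1$.

*Lemma 1:* For each definable $g\colon\mathbb R^p\times\mathbb R\to[0,+\infty)$ there are a definable function $G$ and a constant $C$ such that, for every $a\in\mathbb R^p$,

$$g(a,y)\leqslant\frac{\partial G}{\partial y}(a,y)\leqslant C\,g(a,y) \tag{2}$$

for all but finitely many $y$.

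*Proof:* Call a definable subset of $\mathbb R^{p+1}$ *good* if its fibers over $\mathbb R^p$ are finite, or if (2) holds on it for some definable $G$ and real $C$. It suffices to show that each $(a,y)\in M^{p+1}$ lies in the extension of a good set. Indeed, finitely many good sets then cover $\mathbb R^{p+1}$, by saturation. Make them disjoint and piece the functions $G$ together. For fixed $a$, this disturbs (2) at finitely many $y$ only.

Fix $(a,y)$. Let $K$ be the set of values of definable functions at $a$, and $L$ the set of their values at $(a,y)$. Both are elementary substructures of $M$. If $y\in K$, then $(a,y)$ lies on a definable graph, which is good. If $g(a,y)=0$, take $G=0$. Assume neither holds, and write $g$ for the element $g(a,y)$ of $L$.

As $y\notin K$, any condition definable over $K$ that holds at $y$ holds on an open interval around $y$ with endpoints in $K\cup\{\pm\infty\}$. Such an interval meets $K$. Thus the elements of $L$ are germs of functions at $y$, and differentiation makes $L$ a differential field whose constants are $K$. We need $G\in L$ with $G'\asymp g$, since a real multiple of it satisfies (2) at $(a,y)$. Suppose there is none.

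Starting from $y_0=y$ and $g_0=g$, define

$$y_{j+1}=\ln|g_j|,\qquad g_{j+1}=g/y_{j+1}'=g\,g_j/g_j'. \tag{3}$$

Then $g_jy_j'=g$. The recursion never stops, because

$$g_j\not\asymp c\quad\text{for all nonzero }c\in K, \tag{4}$$

and in particular $g_j'\neq0$. Indeed, $g_j\asymp c$ would give $(cy_j)'\asymp g$.

Fix $j$ and put $s=g_{j+1}/g_j$. Since $g_j's=g$,

$$g_{j+1}'=(g_js)'=g\,(1+s'/y_j'). \tag{5}$$

We claim that $|s'/y_j'|<2$. Otherwise, on an interval as above, $y_j$ can serve as the independent variable, and $|s|$ is a positive monotone function of $y_j$ with slope at least $2$ in absolute value. The range of $y_j$ then has a finite endpoint $c\in K$ on the side towards which $|s|$ decreases, and $|s|\geqslant2|y_j-c|$. This gives

$$\big(g_j\,(y_j-c)\big)'=g\,\big(1+(y_j-c)/s\big)\asymp g,$$

contrary to the supposition.

Hence $|g_{j+1}'/g|<3$ by (5). Since $g_{j+1}'\asymp g$ is excluded, the ratio

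$$y_{j+2}'/y_{j+1}'=g_{j+1}'/g \tag{6}$$

is infinitesimal for every $j\geqslant0$.

By (A), $g$ is the value of a term at $(a,y)$. Let $w_1,\dots,w_r$ list $y$ and the values of all its subterms, and let $F$ be generated by them over $K$ as in (B). Consider the subfield of $F$ generated by $K$, the $w_i$, and the partial derivatives of all orders of the restricted analytic functions in the term, evaluated at their arguments. By the chain rule and induction on subterms, this subfield is closed under differentiation. So all $g_j$ belong to $F$, by (3).

Now (B) gives a relation $c\prod_{j=0}^r g_j^{m_j}\asymp1$. Thus $z=\ln|c|+\sum_j m_jy_{j+1}$ satisfies $|z|\leqslant N$ for a real $N$. If $i$ is the least index with $m_i\ne0$, then $z'/y_{i+1}'$ differs from $m_i$ infinitesimally, by (6). Hence $|z'|\geqslant|y_{i+1}'|/2>0$.

These bounds on $z$ and $z'$ hold on an interval containing $y$ and some $y^*\in K$. Cauchy's mean value theorem yields $|y_{i+1}-y_{i+1}(y^*)|\leqslant4N$. Therefore $g_i\asymp g_i(y^*)\in K$, contradicting (4). $\square$

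Write $U=(0,1)^n$.

*Proposition 1:* Let $g\colon\mathbb R^p\times\mathbb R^n\to[0,+\infty]$ be definable, and $Z(a)=\int g(a,x)\,dx$. There are a constant $C\geqslant1$ and a definable function $\tilde Z$ such that

$$Z(a)\leqslant\tilde Z(a)\leqslant CZ(a),\qquad a\in\mathbb R^p. \tag{7}$$

Moreover, there are definable functions $\Psi\colon\mathbb R^p\times U\to\mathbb R^n$ and $w\colon\mathbb R^p\times U\to[1/C,1]$ such that, whenever $0<Z(a)<+\infty$,

$$\int F(x)\,g(a,x)\,dx=\tilde Z(a)\int_UF(\Psi(a,u))\,w(a,u)\,du \tag{8}$$

for all Borel $F\geqslant0$.

*Proof:* If the set where $g(a,\cdot)=+\infty$ has an interior point, put $\tilde Z(a)=+\infty$. Otherwise this set is null, and $g$ may be changed to $0$ on it. So it suffices to treat finite $g$.

Let $n=1$ and take $G$ from Lemma 1. For each $a$ there are boundedly many exceptional points, where $G(a,\cdot)$ is not $C^1$ or (2) fails. Put $h=\partial G/\partial y$ off these points and $h=0$ at them. The function $H(a,y)=\int_{-\infty}^yh(a,t)\,dt$ is definable, being a sum of boundedly many differences of one-sided limits of $G$. Then $\tilde Z(a)=H(a,+\infty)$ satisfies (7).

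When $0<Z(a)<+\infty$, let $\Psi(a,\cdot)$ be the quantile function of the density $h(a,\cdot)/\tilde Z(a)$. Let $w$ be the value of $g/h$ at $(a,\Psi(a,u))$, or $1$ if $h$ vanishes there. Then (8) holds. For the other $a$, put $\Psi=0$ and $w=1$.

For $n>1$, write $x=(x^*,y)$. The case $n=1$, with parameter $(a,x^*)$, provides $\Psi_1$, $w_1$ and a definable $\tilde g(a,x^*)$ in the role of $\tilde Z$. The induction hypothesis applied to $\tilde g$ provides $\tilde Z$, $\Psi_2$, $w_2$. For $u=(u^*,u_n)$ and $x^*=\Psi_2(a,u^*)$, put

$$\Psi(a,u)=\big(x^*,\Psi_1(a,x^*,u_n)\big),\qquad w(a,u)=w_2(a,u^*)\,w_1(a,x^*,u_n).$$

Tonelli's theorem gives (7) and (8), with $C$ the product of the two constants. $\square$

From now on, cubes carry the maximum norm, and $\|\cdot\|$ is the corresponding $L^1$ norm of functions on $U$.

*Lemma 2:* Let $\varphi_\theta\colon U\to[0,1]^r$, $\theta\in\Theta$, be a definable family with $\dim\Theta\leqslant d$. Its closure in $L^1$ is compact, and consists of the $\varphi_\theta$ and a definable family $\psi_b$, $b\in B$, with $\dim B\leqslant d-1$. Each member of the closure is a limit along a definable curve in $\Theta$, and a limit exists along every such curve.

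*Proof:* Let $\Gamma_\theta$ be the closure of the graph of $\varphi_\theta$. Let $\mathcal G$ be the closure of $\{\Gamma_\theta\}$ in the Hausdorff metric, a compact space. Each $\Gamma\in\mathcal G$ projects onto $[0,1]^n$. Denote by $\psi_\Gamma(u)$ the lexicographically largest point of its fiber over $u$. We show that

$$\Gamma_{\theta_i}\to\Gamma\quad\text{implies}\quad\|\varphi_{\theta_i}-\psi_\Gamma\|\to0. \tag{9}$$

Partition $[0,1]^r$ into finitely many boxes of diameter at most $\delta$. For the $\varphi_\theta$-preimage $A$ of a box, and $\varepsilon\leqslant1$, form $A^\varepsilon=A+[-\varepsilon,\varepsilon]^n$ by enlarging $A$ in one coordinate at a time. All intermediate sets lie in definable families indexed by $(\theta,\varepsilon)$, so they meet lines parallel to the axes in boundedly many intervals. By Fubini's theorem, the union $E$ of the sets $A^\varepsilon\setminus A$ has volume at most $C_\delta\varepsilon$, uniformly in $\theta$.

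Let the distance of $\Gamma_\theta$ from $\Gamma$ be less than $\varepsilon$, and $u\in U\setminus E$. The point $(u,\psi_\Gamma(u))$ is within $\varepsilon$ of some $(v,\varphi_\theta(v))$. As $u\notin E$, the points $u$ and $v$ lie in the same preimage $A$. Hence $|\varphi_\theta(u)-\psi_\Gamma(u)|\leqslant\delta+\varepsilon$, and

$$\|\varphi_\theta-\psi_\Gamma\|\leqslant\delta+\varepsilon+C_\delta\varepsilon.$$

This proves (9). In particular, $\psi_{\Gamma_\theta}=\varphi_\theta$ almost everywhere.

By (9) and compactness of $\mathcal G$, the closure of $\{\varphi_\theta\}$ is compact and equals $\{\psi_\Gamma\colon\Gamma\in\mathcal G\}$. The first assertion now follows from (C).

Each $\Gamma\in\mathcal G$ is definable, so one can choose $\theta(t)$ definably with $\Gamma_{\theta(t)}$ within $1/t$ of $\Gamma$. Along any definable curve, the distance from a fixed point to $\Gamma_{\theta(t)}$ is bounded and eventually monotone. Thus $\Gamma_{\theta(t)}$ has only one accumulation point in $\mathcal G$. Both remaining assertions follow from (9). $\square$

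Let $\kappa\colon[-\infty,+\infty]^k\to[0,1]^k$ apply the function $1/(1+e^{-t})$ to each coordinate. Put

$$W(P,Q)=\sup_F\int F\circ\kappa\;d(P-Q),$$

where $F$ ranges over the 1-Lipschitz functions from $[0,1]^k$ to $[0,1]$. This Wasserstein distance metrizes weak convergence of PMs on $[-\infty,+\infty]^k$, and also of PMs on $\mathbb R^k$.

*Proof of Theorem 1:* For a Borel function $\psi=(\Phi,w)\colon U\to[0,1]^k\times[1/C,1]$, let $R_\psi$ be the image under $\kappa^{-1}\circ\Phi$ of the PM with density $w/\int w$. Apply Proposition 1 to the function $g$ in (1), and set

$$\varphi_\theta(u)=\big(\kappa(f(\theta,\Psi(\theta,u))),\,w(\theta,u)\big).$$

By (8), $R_{\varphi_\theta}=Q_\theta$.

When $\psi$ is replaced by $\psi^*$, the integral $\int F(\Phi)w$ changes by at most $2\|\psi-\psi^*\|$, and $\int w$ by at most $\|\psi-\psi^*\|$. As $\int w\geqslant1/C$,

$$W(R_\psi,R_{\psi^*})\leqslant3C\,\|\psi-\psi^*\|. \tag{10}$$

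By (10) and Lemma 2, the closure of $\mathcal S$ among the PMs on $[-\infty,+\infty]^k$ is $\mathcal S\cup\{R_{\psi_b}\colon b\in B\}$, and (ii) holds.

Write $\psi_b=(\Phi_b,w_b)$. The PM $R_{\psi_b}$ is concentrated on $\mathbb R^k$ if and only if $\{u\colon\Phi_b(u)\notin(0,1)^k\}$ has empty interior. This is a definable condition on $b$. The PMs satisfying it have the form (1), with $g=w_b$ on $U$, $g=0$ elsewhere, and $f=\kappa^{-1}\circ\Phi_b$ almost everywhere on $U$. They constitute $\mathcal S'$. $\square$

Call a nonzero finite measure $\mu$ on $\mathbb R^d$ *definable* if it is the image, under a definable mapping $f$, of a measure $\lambda$ with a definable Lebesgue density on some $\mathbb R^n$. The exponential family $\mathcal E_\mu$ consists of the PMs with $\mu$-densities proportional to $e^{\langle\vartheta,x\rangle}$, for all $\vartheta$ that make this function integrable.

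*Corollary 1:* If $\mu$ on $\mathbb R^d$ is definable and not concentrated on a hyperplane, then $cl_w(\mathcal E_\mu)\setminus\mathcal E_\mu$ is a definable model with $d-1$ parameters. If in addition $\mu$ has bounded support, this model is a union of full exponential families, each concentrated on a proper face of the convex support.

*Proof:* The set of admissible $\vartheta$ is definable by (7), so Theorem 1 applies. By [8, Theorem 1], a weak limit outside $\mathcal E_\mu$ is concentrated on a proper exposed face of the convex support, hence on a hyperplane. No member of $\mathcal E_\mu$ is. Being concentrated on some hyperplane is a definable condition on the parameter of $\mathcal S'$, which proves the first assertion. On a bounded support, reweighting by $e^{\langle\tau,x\rangle}$ and normalizing is weakly continuous and preserves $\mathcal E_\mu$. This gives the second. $\square$

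*Remark 1:* In the example of [7], $\lambda$ has density $t^{-2}$ on $|t|>1$ and $f(t)=(|t|^3,\operatorname{sgn}t\cdot\ln|t|,\operatorname{sgn}t)$. Take $\vartheta_1=-s$ and $\vartheta_2=3st_0^3$ with $t_0>1$, and adjust $\vartheta_3$ to give the half-line $t>1$ probability $\alpha$. As $s\to+\infty$, the weak limit is $\alpha\delta_{f(t_0)}+(1-\alpha)\delta_{f(-1)}$. These limits are singular to $\mu$ and depend on $2=d-1$ parameters.

*Remark 2:* General models cannot be avoided even if only exponential families are of interest. Let $\lambda$ have a positive continuous definable density $g(a,x)$ on a cube, and let $f(a,x)=(a,\langle a,a\rangle,x)$. Reweighting by $e^{-s\langle a-a_0,a-a_0\rangle}$ stays within $\mathcal E_\mu$. As $s\to+\infty$, the limit is the product of a point mass and the PM with density proportional to $g(a_0,\cdot)$. Thus $cl_w(\mathcal E_\mu)$ contains a copy of the model given by $g$.

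## III. The information closures

In this section the models are explicit, so that divergences between their members are integrals of the kind treated in Proposition 1.

*Theorem 2:* Let $\mathcal S$ be an explicit definable model with $d$ parameters, and let $cl$ be one of $cl_v$, $cl_{rI}$, $cl_I$.

(i) The set $cl(\mathcal S)\setminus\mathcal S$ is an explicit definable model with $d-1$ parameters.

(ii) The iterates $\mathcal S_0=\mathcal S$, $\mathcal S_{j+1}=cl(\mathcal S_j)$ satisfy $\mathcal S_{d+1}=\mathcal S_d$. In particular, the smallest *rI*-closed set containing $\mathcal S$ is an explicit definable model with $d$ parameters.

*Proof:* (i) Put $q_\theta=g(\theta,\cdot)/\tilde Z(\theta)$. By (7), this definable family has integrals in $[1/C,1]$. Apply Lemma 2 to

$$\varphi_\theta=\frac{q_\theta}{1+q_\theta}\circ\kappa^{-1},$$

and let $p_b=\frac{\psi_b}{1-\psi_b}\circ\kappa$, with values in $[0,+\infty]$. Let $B_v$ be the set of $b\in B$ with $\inf_\theta\int|p_b-q_\theta|\,dx=0$. It is definable, because (7) allows the integral to be replaced by a definable function of $(b,\theta)$. For $b\in B_v$, the function $p_b$ has integral in $[1/C,1]$ and normalizes to a PM $P_b\in cl_v(\mathcal S)$. Change $p_b$ to $0$ on the null set where it is infinite.

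Conversely, let $Q_{\theta_i}\to P$ in variation. Along a subsequence, $\int q_{\theta_i}$ converges to some $c\geqslant1/C$, and $\varphi_{\theta_i}$ converges almost everywhere to some $\varphi_\theta$ or $\psi_b$. Then $q_{\theta_i}$ converges in $L^1$ to $c$ times the density of $P$, and this limit equals $q_\theta$ or $p_b$. Hence

$$cl_v(\mathcal S)=\mathcal S\cup\{P_b\colon b\in B_v\}.$$

For the information closures, consider

$$\Delta(p,q)=\int\Big(p\ln\frac pq-p+q\Big)\,dx,$$

whose integrand takes values in $[0,+\infty]$ under the usual conventions. If $p$ and $q$ normalize to $P$ and $Q$, then $\inf_{c>0}\Delta(p,cq)=D(P\|Q)\int p\,dx$. Therefore $P_b$ belongs to $cl_{rI}(\mathcal S)$, respectively $cl_I(\mathcal S)$, if and only if

$$\inf_{\theta,\,c>0}\Delta(p_b,cq_\theta)=0,\qquad\text{respectively}\qquad\inf_{\theta,\,c>0}\Delta(q_\theta,cp_b)=0.$$

Both conditions are definable by (7).

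Finally, membership of $P_b$ in a given explicit definable model is a definable condition on $b$. It states that $p_b$ is proportional to one of the model's densities outside a set with empty interior. Removing the $b$ with $P_b\in\mathcal S$ proves (i).

(ii) Put $\mathcal N_0=\mathcal S$ and $\mathcal N_j=\mathcal S_j\setminus\mathcal S_{j-1}$. Since $cl$ commutes with finite unions,

$$\mathcal N_{j+1}=\big(cl(\mathcal N_j)\setminus\mathcal N_j\big)\setminus\mathcal S_j.$$

By (i), the preceding paragraph and induction, $\mathcal N_j$ is an explicit definable model with $d-j$ parameters, and $\mathcal S_j$ is one with $d$ parameters. Thus $\mathcal N_{d+1}$ is empty. $\square$

*Remark 3:* For definable $\mu$, the family on $\mathbb R^n$ with $\lambda$-densities proportional to $e^{\langle\vartheta,f\rangle}$ is explicit. The PMs whose $\lambda$-densities are functions of $f$ form a variation closed set, on which taking the $f$-image preserves variation distance and divergence. Hence the three closures of $\mathcal E_\mu$ also add definable models with $d-1$ parameters, and stabilize within $d$ steps.

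The next construction repeats the infinite-mean mechanism of [7] along a chain.

*Proposition 2:* For each $d\geqslant2$, some explicit definable model with $d$ parameters needs exactly $d$ iterations of the *rI*-closure to become *rI*-closed.

*Proof:* For $\theta\in[0,1]^d$, let $Q_\theta$ on $\mathbb R^2$ have density proportional to $t^{-2-\theta_{j+1}}e^{-\theta_jt}$ on the strip $\{(t,z)\colon t>1,\ j-1<z<j\}$, for $1\leqslant j\leqslant d-1$, and zero elsewhere. Take $\mathcal S=\{Q_\theta\colon\theta\in(0,1]^d\}$. The parametrization is injective and continuous in variation on $[0,1]^d$, so all iterates $\mathcal S_j$ consist of PMs $Q_\theta$.

Let $\ell(\theta)$ be the number of leading zeros of $\theta$. If $\theta_j=\theta_{j+1}=0$ and $\tau_j>0$, then $D(Q_\theta\|Q_\tau)=+\infty$, because $t$ is not $Q_\theta$-integrable on the $j$th strip. So finite divergence forces $\ell(\theta)\leqslant\ell(\tau)+1$, and $Q_0\notin\mathcal S_{d-1}$.

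Suppose $\theta$ has $j\geqslant1$ leading zeros and its other coordinates are positive. The statistic multiplied by $-\theta_j$ equals $\ln t$ on strip $j-1$ and $t$ on strip $j$, where these strips exist, and zero elsewhere. It is $Q_\theta$-integrable. Hence $D(Q_\theta\|Q_{\theta+\varepsilon e_j})\to0$ as $\varepsilon\downarrow0$, where $e_j$ is the $j$th unit vector. By induction, $Q_\theta\in\mathcal S_j$. In particular, $Q_0\in\mathcal S_d$. $\square$

## IV. Additional results

The number of parameters also controls the metric size of a definable model, however singular its weak limits are. One more published result is used: a definable family of sets with an index set of dimension at most $d$ cuts out $O(m^d)$ different subsets of any $m$ points [1].

*Theorem 3:* For each definable model $\mathcal S$ with $d$ parameters there is a constant $C_{\mathcal S}$ such that, for $0<\varepsilon\leqslant1/2$, the set $cl_w(\mathcal S)$ is covered by at most $C_{\mathcal S}\,(\varepsilon^{-1}\ln\varepsilon^{-1})^d$ closed $W$-balls of radius $\varepsilon$ with centers in $\mathcal S$.

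*Proof:* We apply Dudley's sampling argument [14] to the functions $\varphi_\theta$ from the proof of Theorem 1. In $U\times\{1,\dots,k+1\}\times(0,1)$, with the uniform PM, consider the definable sets

$$A_\theta=\{(u,j,t)\colon t<\varphi_{\theta,j}(u)\}.$$

By (10), the symmetric difference of $A_\theta$ and $A_\tau$ has probability at least $c\,W(Q_\theta,Q_\tau)$, for a constant $c>0$.

Suppose $J\geqslant2$ members of $\mathcal S$ are at mutual distances greater than $\varepsilon$. Draw $m=\lceil2\ln J/(c\varepsilon)\rceil$ independent points. The probability that two of the corresponding sets contain the same sample points is at most $\binom J2e^{-c\varepsilon m}<1$. Hence $J=O(m^d)$. This gives first $\ln J=O(\ln\varepsilon^{-1})$, and then the stated bound on $J$. The balls around a maximal separated set cover $\mathcal S$ and its closure. $\square$

*Corollary 2:* If $\mu$ on $\mathbb R^d$ is definable, has bounded support and is not concentrated on a hyperplane, then $cl_w(\mathcal E_\mu)\setminus\mathcal E_\mu$ has Hausdorff and box dimension exactly $d-1$ in the metric $W$.

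*Proof:* The upper bound follows from Corollary 1 and Theorem 3. The mean is a Lipschitz function on the compact set $cl_w(\mathcal E_\mu)$, and maps $\mathcal E_\mu$ onto the interior of the convex support [2]. So the means of the remaining PMs cover its boundary, which has dimension $d-1$. $\square$

The next consequence concerns data that are only weakly close to the model, as happens after rounding. The exponent of the rate does not depend on the dimension of the data.

*Corollary 3:* For each definable model $\mathcal S$ there are a constant $C'_{\mathcal S}$ and estimators $\hat Q_N\in\mathcal S$ such that, for $N\geqslant2$ independent observations from an arbitrary PM $P$ on $\mathbb R^k$,

$$\mathsf E\,W(\hat Q_N,P)\leqslant3\inf_{Q\in\mathcal S}W(Q,P)+C'_{\mathcal S}\sqrt{\frac{\ln N}{N}}.$$

*Proof:* This is Yatracos' minimum distance method [19]. Take the $O(N^d)$ centers from Theorem 3 with $\varepsilon=N^{-1/2}/2$. For each pair of centers, select a function $F$ attaining their distance. Let $\rho$ be defined as $W$, but with the supremum of absolute values over the selected functions only.

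Let $\hat Q_N$ be a center that is $\rho$-closest to the empirical PM $P_N$. For any center $Q$,

$$W(\hat Q_N,Q)=\rho(\hat Q_N,Q)\leqslant2\rho(Q,P_N)\leqslant2W(Q,P)+2\rho(P,P_N).$$

Hoeffding's inequality and a union bound give $\mathsf E\rho(P,P_N)=O(\sqrt{\ln N/N})$, uniformly in $P$. The triangle inequality completes the proof. $\square$

*Remark 4:* Being given by a formula is not enough if the formula may contain the unrestricted sine. Let $\omega_1,\dots,\omega_m$ be linearly independent over the rationals, and let $\mu$ on $(0,1)\times(0,1/e)$ have the density

$$2m+\sum_{j=1}^mx^j\sin\big(\omega_j\ln\ln(1/y)\big),$$

which lies between $m$ and $3m$. Under the member of $\mathcal E_\mu$ with parameter $(0,-t)$, the variable $ty$ is tight in $(0,+\infty)$ as $t\to+\infty$. Hence $\ln\ln(1/y)-\ln\ln t\to0$ in probability.

By Kronecker's theorem, the vector of the values $\sin(\omega_j\ln\ln t)$ accumulates at every $c\in[-1,1]^m$. Consequently $cl_w(\mathcal E_\mu)$ contains all PMs on the edge $y=0$ with densities proportional to $2m+\sum_jc_jx^j$. This two-parameter family thus has a weak boundary of dimension at least $m$, where $m$ is arbitrary.
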